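# Tight limits on learning slowly changing tree-augmented dynamic Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal tree-augmented dynamic Bayesian network (tDBN) can be learnt in polynomial time, with either one structure for all transitions or an unrelated structure for each. We determine how far this extends to structures that change slowly. We consider $n$ binary attributes, any fixed bound $p\ge1$ on the number of parents in the previous slice, and the log-likelihood score with parameters fitted per transition. Suppose the data are fitted perfectly by a sequence of tDBN in which at most one attribute changes its parents at each step. For fixed rational $0<\alpha<1$, change-point segmentation loses at most $n^\alpha$ bits per individual and changes $\mathcal O(n^{1-\alpha})$ edges, both on average per transition. We prove that, unless P = NP, every polynomial-time algorithm meeting this loss bound needs $\Omega(n^{1-\alpha})$ changes per transition in the worst case. Hardness already appears with two transitions: when a perfect fit needs only one edge swap, it is NP-hard to find one with fewer than $n^{1-\varepsilon}$ changes.

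## 1 INTRODUCTION

A dynamic Bayesian network (DBN) explains each attribute of a process through parents in the same time-slice and in the previous one. Monteiro, Vinga and Carvalho (2015) showed that both kinds of parents can be optimized together in polynomial time, provided that the intra-slice edges form a tree and each attribute has at most $p$ parents in the past. They called these models tree-augmented DBN (tDBN).

Their algorithm has two forms. The stationary form returns a single structure. The non-stationary form solves each transition separately, so consecutive structures may have nothing in common. Many processes lie in between, with a few dependences appearing or disappearing at a time. The authors close by suggesting a combination with the change-point techniques of Robinson and Hartemink (2010) and Dondelinger et al. (2010), whose priors penalize edge changes between consecutive networks.

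We show that the number of change points can be controlled exactly, but the number of edge changes cannot. In the worst case, controlling change points is already the best polynomial-time way of controlling edge changes, up to a constant factor, in the regimes described below.

### 1.1 RELATED WORK

Learning a single Bayesian network is NP-hard once two parents are allowed (Chickering, 1996), even for polytrees (Dasgupta, 1999). These results do not apply here, since each transition on its own is tractable. Sousa and Carvalho (2018) enlarged the class of intra-slice graphs, and Schwaller and Robin (2017) gave exact change-point inference for tree models. Neither work optimizes under a budget on edge changes.

For $p=0$, a tDBN is a Chow–Liu tree (Chow and Liu, 1968). If changes are counted on undirected edges, the best pair of such trees within any given distance can be found in polynomial time (Hradovich et al., 2017; Lendl et al., 2019). Gupta et al. (2014) give a logarithmic approximation for longer sequences of undirected spanning trees with non-negative edge and acquisition costs. Monteiro et al. observed that past parents make the edge weights asymmetric. Our reductions exploit this asymmetry.

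The closest lower bounds concern other combinatorial objects. Multistage perfect matching is hard to approximate within $n^{1-\varepsilon}$ (Gupta et al., 2014), even with two stages (Bampis et al., 2018). Recoverable robust shortest paths are also inapproximable (Büsing, 2012). For arborescences, Dahlmeier and Hershkowitz (2025) use bidirected paths to build inputs on which every sequence of maximum branchings changes a great deal. In our setting a slowly changing optimum exists, and the difficulty is to find it. We know of no earlier hardness result for this problem, or of a tight trade-off between fit and change.

We borrow the storage of a choice in a long gadget from Gupta et al. (2014). The chaining of two-disjoint-paths instances comes from Björklund et al. (2004).

### 1.2 OUR APPROACH

Table 1 summarizes the results. In each row, the data are promised to admit a perfect fit with few changes.

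Table 1: Results for binary data and fixed $p\ge1$, rational $\alpha\in(0,1)$ and $\varepsilon>0$. Loss is in bits per individual, and $c>0$ is a constant. The first row gives averages per transition.

| Transitions | A perfect fit exists with | Achievable in polynomial time | NP-hard to achieve |
|---|---|---|---|
| many | one attribute changing its parents per step | loss $\le n^\alpha$ with $\mathcal O(n^{1-\alpha})$ changes | loss $\le n^\alpha$ with $<cn^{1-\alpha}$ changes |
| two | $k=\Theta(n^\alpha)$ changes | loss $\le k$ with no change, or no loss with $\mathcal O(n)$ changes | loss $<ck$ with $<cn$ changes |
| two | 2 changes | loss $\le2$ with no change, or no loss with $\mathcal O(n)$ changes | loss $<1/8$ with $<n^{1-\varepsilon}$ changes |

The main tool converts a sequence of digraphs into longitudinal data. Arborescences of the digraphs fit the data perfectly, and every missing arc costs at least $1/8$ of a bit. The number of attributes is linear in the size of the digraphs' union and does not depend on the number of time-slices. This is what makes the first two rows tight up to constants.

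Section 2 fixes notation. Section 3 gives the upper bound and the conversion. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 THEORETICAL BACKGROUND

A dataset records $n$ attributes, each with at most $r$ states, for $N$ individuals at slices $0,\dots,T$. Transition $t$ leads from slice $t-1$ to slice $t$. A *branching* is an acyclic digraph in which at most one arc enters each vertex. A *spanning arborescence* is a branching in which only one vertex, the root, has no entering arc.

A tDBN transition network $B$ gives each attribute at most $p$ parents in the previous slice, and its intra-slice edges form a spanning arborescence. We identify $B$ with its edge set and treat $p$ as a constant. The *loss* of $B$ at transition $t$ is

$$\ell_t(B)=\sum_{i=1}^n H\big(X_i[t]\mid \boldsymbol{pa}_B(X_i[t])\big),\tag{1}$$

where $H$ is empirical entropy in bits. Thus $-N\ell_t(B)$ is the log-likelihood (LL) score with parameters fitted to that transition, as in the non-stationary algorithm of Monteiro et al. It is the logarithm of a rational number of polynomial length, so losses can be compared exactly.

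Let $d(B,B')$ be the number of edges in exactly one of $B$ and $B'$. The total loss and the number of changes of a sequence $\boldsymbol B=(B_1,\dots,B_T)$ are

$$\Lambda(\boldsymbol B)=\sum_{t=1}^T\ell_t(B_t),\qquad C(\boldsymbol B)=\sum_{t=1}^{T-1}d(B_t,B_{t+1}).\tag{2}$$

A *change point* is a time $t$ with $B_t\ne B_{t+1}$.

We use four published results.

- For any efficiently computable decomposable score, an optimal tDBN transition network can be found in polynomial time. One optimizes the past parents for each choice of intra-slice parent and then applies the algorithm of Edmonds (1967) (Monteiro et al., 2015, Theorems 1 and 2).
- Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from *$\delta$-unsatisfiable* ones, in which every assignment falsifies at least a fraction $\delta$ of the clauses (Feige, 1998).
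- Given a digraph and distinct vertices $s_1,d_1,s_2,d_2$, it is NP-hard to decide whether there are vertex-disjoint paths from $s_1$ to $d_1$ and from $s_2$ to $d_2$ (Fortune et al., 1980).
- For fixed $q$, one can construct in time polynomial in $m$ a list of $m$-bit strings on which every $q$ coordinates are uniformly distributed (Alon et al., 1986).

## 3 PROPOSED METHOD

### 3.1 PIECEWISE-CONSTANT STRUCTURE LEARNING

The upper bound combines the tDBN algorithm with standard segmentation by dynamic programming.

**Algorithm 1:** Piecewise-constant tDBN structure learning

1. For each interval $I$ of transitions, find a network minimizing $\sum_{t\in I}\ell_t(B)$.
2. For each $j=0,\dots,T-1$, find a partition of the transitions into at most $j+1$ intervals with the least total loss.
3. Output the $T$ resulting sequences.

The sum in step 1 is decomposable, so the algorithm runs in polynomial time. Output $j$ has the least loss among sequences with at most $j$ change points.

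**Theorem 1.** *For every sequence $\boldsymbol B^*$ and integer $b\ge1$, some output $\boldsymbol B$ of Algorithm 1 satisfies*

$$\Lambda(\boldsymbol B)\le\Lambda(\boldsymbol B^*)+(b-1)T\log_2 r,\qquad C(\boldsymbol B)\le\frac{2(p+1)n}{b}\,C(\boldsymbol B^*).$$

*Proof.* Scan $\boldsymbol B^*$, starting a new interval whenever the current network is at distance at least $b$ from the first network of the present interval. By the triangle inequality, this happens $j\le C(\boldsymbol B^*)/b$ times.

Use the first network of each interval throughout that interval. At each transition, this alters the parents of at most $b-1$ attributes, and each term of Eq. (1) lies in $[0,\log_2r]$. Output $j$ has no greater loss than this sequence. Each of its change points alters at most $2(p+1)n$ edges. □

### 3.2 ENCODING DIGRAPHS AS LONGITUDINAL DATA

Fix $p\ge1$. A *schedule* of length $T\ge2$ consists of a loopless digraph $(V,A)$, subsets $A_1,\dots,A_T\subseteq A$ and roots $\rho_1,\dots,\rho_T\in V$. We require that $\rho_t$ depends only on the parity of $t$, that exactly one arc of $A$ enters $\rho_t$, and that this arc belongs to $A_t$.

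**Nodes and links.** Subdivide every arc. The resulting *nodes* are the elements of $V$, on side 0, and those of $A$, on side 1. An arc $e=(u,v)$ gives two *links*, $(u,e)$ and $(e,v)$. The first is always *on*. The second is on at time $t$ if $e\in A_t$, and *off* otherwise. All links are on at time $T+1$.

**Hidden bits.** Take two independent banks of independent fair bits, indexed by $t$ modulo 2. Bank $t$ contains bits $\sigma^t$ and $\nu^t$ and a bit $\beta^t_z$ for each node $z$. These form its *core*. It also contains $p-1$ mask bits for each link. Define

$$x_z^t=\begin{cases}\beta_z^t&\text{if $z$ is on side }\sigma^t,\\0&\text{otherwise.}\end{cases}$$

The *key* of a link $f=(u,z)$ is

$$y_f^t=\begin{cases}x_z^t\vee(x_u^t\wedge\nu^t)&\text{if }z\ne\rho_t,\\x_z^t&\text{if }z=\rho_t.\end{cases}$$

The ends of a link lie on opposite sides, so they are never both 1. Hence

$$x_z^t=y_f^t\wedge\neg x_u^t.\tag{3}$$

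Split each key into $p$ *shares* $\gamma^t_{f1},\dots,\gamma^t_{fp}$. The first $p-1$ are the masks of $f$, and the last is chosen so that the sum modulo 2 is $y_f^t$. Given the core, any $p-1$ shares are uniformly distributed.

**Attributes.** Each pair $(f,h)$ with $1\le h\le p$ is a *cell*. It has a further independent fair bit $\omega_{fh}$, its *pad*. We create one attribute for each node and three for each cell:

$$\begin{aligned}X_z[t]&=x_z^t, & K_{fh}[t]&=\gamma_{fh}^{t+1}\oplus[f\text{ off at }t+1]\,\omega_{fh},\\ W_{fh}[t]&=\omega_{fh}, & S_{fh}[t]&=\gamma_{fh}^{t}\oplus\omega_{fh}.\end{aligned}\tag{4}$$

A condition in brackets stands for its truth value. There are $n=|V|+(6p+1)|A|$ attributes, all binary. The attributes $K$ and $S$ exchange their shares at each step:

$$\begin{aligned}K_{fh}[t]&=S_{fh}[t-1]\oplus[f\text{ on at }t+1]\,W_{fh}[t],\\S_{fh}[t]&=K_{fh}[t-1]\oplus[f\text{ on at }t]\,W_{fh}[t].\end{aligned}\tag{5}$$

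**Individuals.** Each variable in Eq. (4) depends on at most $p+4$ hidden bits. A variable and its parents therefore depend on at most $q=(p+2)(p+4)$ bits. Take a $q$-wise independent list of assignments to all hidden bits, and create one individual for each assignment. The dataset has size polynomial in $n$ and $T$. Every term of Eq. (1) equals its value under fully independent bits, so we may compute with those.

### 3.3 ANALYSIS OF THE ENCODING

By Eq. (3), a node is determined by the tail and the key of an entering link. We first show that any network which does not use such a link loses a constant amount.

**Lemma 1.** *Let $z\ne\rho_t$ be a node. Let $\Pi$ consist of at most $p$ variables of slice $t-1$ and at most one variable of slice $t$, different from $X_z[t]$. If $\Pi$ contains no $X_u[t]$ such that $(u,z)$ is a link that is on at $t$, then $H(X_z[t]\mid\Pi)\ge1/8$.*

*Proof.* Each cell has six variables in slices $t-1$ and $t$. Call the cell $(f,h)$ *open* if $\Pi$ contains at least two of them, or if $f$ is on at $t$ and $\Pi$ contains $K_{fh}[t-1]$. Call a link open if all its $p$ cells are open.

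An open link uses at least $p$ members of $\Pi$. If it uses exactly $p$, then it is on at $t$ and those members all lie in slice $t-1$. Since $|\Pi|\le p+1$, two open links would force $p=1$ and two parents in slice $t-1$, which is impossible. So at most one link is open. Moreover, if $\Pi$ contains some $X_w[t]$, an open link must be on, and by hypothesis it is then not $(w,z)$.

We can therefore choose a node $w\ne z$ and a link $f\ne(w,z)$ such that no link other than $f$ is open and $\Pi$ contains no node variable of slice $t$ other than $X_w[t]$. When $\Pi$ does not dictate $w$ or $f$, a suitable choice exists because there are at least three nodes and two links.

Fix the core of bank $t$ and all of bank $t+1$. This also fixes the node variables of slice $t-1$. The remaining masks and pads are independent between links.

A link $g\ne f$ has a cell that is not open, and $\Pi$ contains at most one variable of that cell. Either this variable is fixed by bank $t+1$, or it has as a summand a pad occurring nowhere else in $\Pi$. In the second case it is an independent fair bit. The other variables of $g$ involve bank $t$ only through $p-1$ shares, which are uniform.

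Consequently, the conditional law of $\Pi$ depends on the core of bank $t$ only through $(x_w^t,y_f^t)$. The banks are independent, so the data-processing inequality gives, dropping the superscript,

$$H(X_z[t]\mid\Pi)\ge H(x_z\mid x_w,y_f).$$

Suppose first that $f$ does not enter $z$. With probability $1/4$, we have $\nu=0$ and $\sigma$ equal to the side of $z$. On this event $x_z=\beta_z$, while $x_w$ and $y_f$ are functions of other $\beta$-bits. Hence $H(x_z\mid x_w,y_f)\ge H(x_z\mid x_w,y_f,\sigma,\nu)\ge1/4$.

Otherwise $f=(u,z)$ with $w\notin\{u,z\}$. The value $(x_w,y_f)=(0,1)$ occurs on both of the following events:

- $\sigma$ is the side of $z$, $\beta_z=1$ and $\beta_w=0$. This has probability $1/8$ and gives $x_z=1$.
- $\sigma$ is the side of $u$, $\beta_u=\nu=1$ and $\beta_w=0$. This has probability $1/16$ and gives $x_z=0$.

The entropy of a bit with mean $\theta$ is at least $2\min(\theta,1-\theta)$. So this value alone contributes at least $2/16$ to the conditional entropy. □

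In a branching $F$ on $V$ with a designated root, an *orphan* is a vertex other than the root with no entering arc. Let $R(F)$ be the number of orphans. Let $\Delta(F,F')$ be the number of vertices that are entered in both $F$ and $F'$, by different arcs.

**Lemma 2.** *The dataset of a schedule has the following properties.*

*(a) Spanning arborescences $F_t\subseteq A_t$ rooted at $\rho_t$ yield networks $B_t$ with $\ell_t(B_t)=0$. If $\rho_t=\rho_{t'}$, then $d(B_t,B_{t'})\le2(p+1)\Delta(F_t,F_{t'})$. If $F_t$ and $F_{t'}$ become equal when each receives the arc entering its root, then $d(B_t,B_{t'})\le2$.*

*(b) Arbitrary networks $B_t$ yield branchings $F_t\subseteq A_t$, with no arc entering $\rho_t$, such that for all $t,t'$,*

$$\ell_t(B_t)\ge R(F_t)/8,\qquad d(B_t,B_{t'})\ge2\Delta(F_t,F_{t'}).$$

*Proof.* (a) Select one entering link for each node. A vertex $v\ne\rho_t$ takes the link given by its entering arc in $F_t$. Every other node has only one entering link. All selected links are on at $t$.

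If $z$ selects $f=(u,z)$, give $X_z[t]$ the past parents $K_{f1}[t-1],\dots,K_{fp}[t-1]$. Unless $z=\rho_t$, also give it the parent $X_u[t]$. Give $K$ and $S$ the two parents appearing in Eq. (5). Give $W_{fh}[t]$ the parents $W_{fh}[t-1]$ and $X_{v_0}[t]$, for one fixed vertex $v_0$.

The intra-slice edges form a spanning arborescence rooted at $X_{\rho_t}$. Every variable is a function of its parents, by Eqs. (3)–(5) and the definition of the root's key. With equal roots, only the vertices counted by $\Delta$ change their parents. In the last case of the statement the selected links coincide, so only the intra-slice edges entering the two roots can differ.

(b) Let $F_t$ consist of the arcs $e=(u,v)\in A_t$ with $v\ne\rho_t$ for which $B_t$ contains the intra-slice path $X_u\to X_e\to X_v$. This is a branching.

Let $v$ be an orphan. If the intra-slice parent of $X_v$ is $X_e$ for some $e\in A_t$ entering $v$, then Lemma 1 applies to $e$. Otherwise it applies to $v$. Distinct orphans give distinct nodes, which proves the first inequality. A vertex counted by $\Delta$ has different intra-slice parents in the two networks, which proves the second. □

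## 4 HARDNESS RESULTS

Each theorem below is stated as a gap problem. An algorithm that, on every input of type (i), found a sequence of the kind excluded by (ii) would distinguish the two types.

### 4.1 THE TRADE-OFF BETWEEN FIT AND CHANGE

Take a formula with $m$ clauses as in Section 2, and an integer $L\ge1$. Create a root $\rho$, a vertex $v_\xi$ for each variable $\xi$, and a vertex $v_\Gamma$ for each clause $\Gamma$. For each of the $3m$ literal occurrences $o$, create a *corridor* $o_0,o_1,\dots,o_{L+1}$ with arcs in both directions between consecutive vertices. The direction of increasing index is *forward*.

We define two arc sets, $A'$ and $A''$. Both contain all corridor arcs and one fixed arc from a clause vertex to $\rho$. That arc serves only to meet the definition of a schedule.

The set $A'$ tests the variables. It also contains:

- for each literal of each variable $\xi$, with occurrences $o^1,\dots,o^j$, the arcs $\rho\to o^1_{L+1}$, $\;o^i_0\to o^{i+1}_{L+1}$ for $i<j$, and $o^j_0\to v_\xi$ (just $\rho\to v_\xi$ if $j=0$);
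- $v_\xi\to o_0$ for each occurrence $o$ of $\xi$;
- $\rho\to v_\Gamma$ for each clause.

Thus each literal of $\xi$ has a *route* from $\rho$ to $v_\xi$ that runs backward through all its corridors.

The set $A''$ tests the clauses. It also contains:

- $\rho\to o_0$, $\;o_{L+1}\to v_\Gamma$ and $v_\Gamma\to o_{L+1}$ for each occurrence $o$ in each clause $\Gamma$;
- $\rho\to v_\xi$ for each variable.

**Lemma 3.** *(a) If the formula is satisfiable, there are spanning arborescences $F'\subseteq A'$ and $F''\subseteq A''$ rooted at $\rho$ with $\Delta(F',F'')\le5m$.*

*(b) If it is $\delta$-unsatisfiable, all branchings $F'\subseteq A'$ and $F''\subseteq A''$ with no arc entering $\rho$ satisfy*

$$5R(F')+R(F'')+\Delta(F',F'')/L\ge\delta m.$$

*Proof.* (a) Fix a satisfying assignment. In both arborescences, orient the corridors of true literals forward and those of false literals backward.

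In $F'$, reach each $v_\xi$ by the route of its false literal, enter its true corridors from $v_\xi$, and attach the clause vertices to $\rho$. In $F''$, enter the true corridors from $\rho$, reach each $v_\Gamma$ through one of its true corridors, enter its false corridors from $v_\Gamma$, and attach the variable vertices to $\rho$.

Entering arcs can differ only at the starting vertex of each corridor and at the clause and variable vertices. There are $3m+m+3m/5\le5m$ of these.

(b) The *block* of a variable or clause consists of its vertex and its corridors. Variable blocks are pairwise disjoint, and so are clause blocks.

All arcs of $A'$ entering a variable block come from $\rho$. If the block of $\xi$ has no orphan of $F'$, following entering arcs back from $v_\xi$ gives a path from $\rho$ through that block. The path uses no arc leaving $v_\xi$, so it is the route of a literal. Make that literal false. Assign the remaining variables, at most $R(F')$ in number, arbitrarily.

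Similarly, if the block of $\Gamma$ has no orphan of $F''$, then the path of $F''$ from $\rho$ to $v_\Gamma$ runs forward through one whole corridor of $\Gamma$.

Our assignment falsifies at least $\delta m$ clauses. At most $5R(F')$ of them contain an arbitrarily assigned variable, and at most $R(F'')$ have an orphan in their block. Each remaining falsified clause has a corridor that is forward in $F''$. Its literal is false, so the corridor is backward in $F'$. All $L$ interior vertices of this corridor count towards $\Delta(F',F'')$. □

For a $\delta$-unsatisfiable formula, combine Lemmas 2(b) and 3(b). In any schedule with $A=A'\cup A''$ and constant root $\rho$, whenever $A_t=A'$ and $A_{t'}=A''$, all networks satisfy

$$40\big(\ell_t(B_t)+\ell_{t'}(B_{t'})\big)+\frac{d(B_t,B_{t'})}{2L}\ge\delta m.\tag{6}$$

**Theorem 2.** *Fix $p\ge1$ and a rational $\alpha\in(0,1)$. There is $c>0$ such that it is NP-hard to distinguish the following cases, for binary data with $T\ge n$ transitions:*

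*(i) some sequence has $\Lambda=0$, and at most one attribute changes its parents at each of its steps;*

*(ii) every sequence with $\Lambda\le n^\alpha T$ has $C\ge c\,n^{1-\alpha}T$.*

*Proof.* Let $L=\lceil\eta m^{1/\alpha-1}\rceil$ for a constant $\eta>0$. The dataset has $n=\Theta(mL)$ attributes, with constants depending only on $p$. We can therefore choose $\eta$ small enough that $\delta m/960\ge2n^\alpha$ for all large $m$. Then $m=\Theta(n^\alpha)$ and $L=\Theta(n^{1-\alpha})$.

A *period* consists of $m$ transitions with arc set $A'$, then $5m$ with $A'\cup A''$, then $m$ with $A''$, and finally $5m$ with $A'\cup A''$. The schedule has $n$ periods, so $T=12mn$. This is well defined because $n$ does not depend on $T$.

Suppose the formula is satisfiable, and take $F'$ and $F''$ from Lemma 3(a). A standard exchange turns $F'$ into $F''$: process the vertices by increasing depth in $F''$, giving each its entering arc from $F''$. Processed vertices are connected to $\rho$ through $F''$. Any other vertex follows arcs of $F'$ back to $\rho$ or to a processed vertex. Hence every intermediate graph is a spanning arborescence within $A'\cup A''$.

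At most $5m$ arcs are replaced. We replace one per step during the second part of each period, and undo the replacements during the fourth. The networks built in Lemma 2(a) then give case (i).

Suppose the formula is $\delta$-unsatisfiable, and consider any sequence. Let $\Lambda_i$ and $C_i$ be its loss and its number of changes within period $i$. Choose $t$ and $t'$ of least loss in the first and third parts of that period. Their losses sum to at most $\Lambda_i/m$, and $d(B_t,B_{t'})\le C_i$. Summing Eq. (6) over the periods gives

$$\frac{40\Lambda}{m}+\frac{C}{2L}\ge\frac{\delta T}{12}.$$

Hence $\Lambda\ge\delta mT/960\ge2n^\alpha T$ or $C\ge\delta LT/12$. This is case (ii). □

In case (i), Theorem 1 with $b=\lceil n^\alpha\rceil$ gives a sequence with $\Lambda\le n^\alpha T$ and $C\le4(p+1)^2n^{1-\alpha}T$. The two bounds have the same loss budget and agree up to a constant factor in the number of changes.

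The same construction applies to the shortest possible horizon.

**Theorem 3.** *Fix $p\ge1$ and a rational $\alpha\in(0,1)$. There is $c>0$ such that it is NP-hard to distinguish the following cases, for binary data with $T=2$ and a given $k=\Theta(n^\alpha)$:*

*(i) some pair of networks has $\Lambda=0$ and $C\le k$;*

*(ii) every pair has $\Lambda\ge ck$ or $C\ge cn$.*

*Proof.* Keep $L$ as above, and set $A_1=A'$, $A_2=A''$ and $k=10(p+1)m$. A satisfiable formula gives (i) by Lemmas 2(a) and 3(a). For a $\delta$-unsatisfiable formula, Eq. (6) gives $\Lambda\ge\delta m/80$ or $C\ge\delta mL=\Omega(n)$. □

In case (i), the best common structure has loss at most $k$, since reusing the first network alters at most $k$ terms of Eq. (1). Solving the two transitions separately gives no loss and $\mathcal O(n)$ changes. Thus, in the worst case, a polynomial-time algorithm incurs a constant fraction of one of these two bounds.

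### 4.2 A SINGLE EDGE SWAP

We now find the smallest budget at which the two-transition problem becomes hard. Let $(G,s_1,d_1,s_2,d_2)$ be an instance of the two-disjoint-paths problem. Delete loops and arcs entering $s_1$ or $s_2$, and then delete the vertices unreachable from both sources. The answer is unchanged, and we may assume that $d_1$ and $d_2$ remain.

Take copies $G^1,\dots,G^M$ and join them in opposite orders by the arcs

$$d_1^i\to s_1^{i+1},\qquad d_2^{i+1}\to s_2^i\qquad(1\le i<M).$$

Add the two *closing arcs* $d_1^M\to s_2^M$ and $d_2^1\to s_1^1$. The schedule has $T=2$, makes all arcs available at both times, and has roots $\rho_1=s_1^1$ and $\rho_2=s_2^M$. Each root has exactly one entering arc.

**Theorem 4.** *Fix $p\ge1$ and $\varepsilon>0$. For binary data with $T=2$, it is NP-hard to distinguish the following cases:*

*(i) some pair of networks has $\Lambda=0$ and $C\le2$;*

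*(ii) every pair has $\Lambda\ge1/8$ or $C\ge n^{1-\varepsilon}$.*

*In contrast, a pair of least loss subject to $C\le1$ can be found in polynomial time.*

*Proof.* Suppose the disjoint paths exist. Their copies and the added arcs form a simple cycle through all copies of $s_1$ and $s_2$. Every vertex is reachable from this cycle, so we can attach the remaining vertices to it by one entering arc each. Removing the arc entering $\rho_t$ leaves a spanning arborescence $F_t$ rooted at $\rho_t$. The last statement of Lemma 2(a) gives (i).

Suppose they do not exist, and take a pair with $\Lambda<1/8$. By Lemma 2(b), its branchings $F_1$ and $F_2$ have no orphans.

Consider the path of $F_1$ from $s_1^1$ to $d_1^M$. It uses neither closing arc, since one enters its first vertex and the other leaves its last. Only one arc leads from the first $i$ copies to the later ones, so the path crosses this cut exactly once. Its part in $G^i$ is therefore a path $P^i$ from $s_1^i$ to $d_1^i$. Symmetrically, the path of $F_2$ from $s_2^M$ to $d_2^1$ contains a path $Q^i$ in $G^i$ from $s_2^i$ to $d_2^i$.

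The paths $P^i$ and $Q^i$ must meet. Let $z$ be the first vertex of $Q^i$ that lies on $P^i$. It is neither source, because no arc of $G$ enters a source. Its predecessor on $Q^i$ is not on $P^i$, so $z$ has different entering arcs in $F_1$ and $F_2$. This happens in every copy, giving $C\ge2M$. Since $n=\mathcal O(M|G|)$, a polynomially large $M$ ensures $2M\ge n^{1-\varepsilon}$.

Finally, if $C\le1$, the two intra-slice trees coincide, because each has $n-1$ edges. At most one attribute has different past parents. Try each attribute in this role and run the tDBN algorithm on $\ell_1+\ell_2$. For the chosen attribute, optimize over pairs of past-parent sets whose symmetric difference has size at most one. □

### 4.3 EXTENSIONS TO PENALTIES AND OTHER SCORES

A penalty $\lambda$ per edge change leads to minimizing $N\Lambda+\lambda C$, the negative penalized log-likelihood.

**Corollary 1.** *Fix $p\ge1$, $\varepsilon>0$ and a rational $\lambda>0$. The minimum of $N\Lambda+\lambda C$ can be approximated within a factor $2(p+1)n$ in polynomial time. Approximating it within $n^{1-\varepsilon}$ is NP-hard, even for binary data and $T=2$.*

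*Proof.* For the upper bound, take the best output of Algorithm 1 and apply Theorem 1 with $b=1$. For the lower bound, use Theorem 4 with $\varepsilon/2$, and replicate the individuals until $N\ge8\lambda n$. The optimum is at most $2\lambda$ in case (i) and at least $\lambda n^{1-\varepsilon/2}$ in case (ii). □

The lower bounds in Theorems 2–4 also survive three changes of convention.

**Minimum description length.** This score adds at most $2^pnT\log_2N/N$ to $\Lambda$. Polynomially many replications of the individuals make the addition at most $1/n$. The lower bounds then hold with $\Lambda\le1/n$ in place of $\Lambda=0$.

**Forests.** Lemma 2(b) does not use connectivity. Case (ii) therefore also holds when the intra-slice graphs may be arbitrary branchings.

**Undirected changes.** Suppose reversing an intra-slice edge is free. An edge $X_e\to X_v$ counted in Lemma 2(b) escapes the count only if the other network contains $X_v\to X_e$. By Lemma 1, that network then loses at least $1/8$ at $X_e$. The distance is thus at least $2\Delta-8(\ell_t+\ell_{t'})$. This replaces 40 by 44 in Eq. (6), which affects only constants. In Theorem 4, no such reversal occurs when $\Lambda<1/8$. With undirected changes, the two-transition problem under LL is therefore polynomial for $p=0$, by the results cited in Section 1.1, and NP-hard for every $p\ge1$.

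## 5 CONCLUSION

The tDBN algorithm extends exactly to a budget on change points, but a budget of two edge changes already makes the problem NP-hard. For slowly changing structures, and a loss of $n^\alpha$ bits per individual and transition, piecewise-constant learning attains the best worst-case number of changes available in polynomial time, up to a constant factor, unless P = NP.

These are worst-case results for parameters fitted separately to each transition. The hard datasets have deterministic dependences and many equally good structures. The results leave open the corresponding trade-off under positivity or identifiability assumptions, and for scores that share parameters across transitions.
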